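# Short Proofs for Stochastic Mirror Descent With a Separately Convex Divergence Over a Time-varying Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give an elementary proof of the fixed step-size convergence rate of Wang, Zhou and Hong for distributed stochastic mirror descent. Their proof uses two conditions missing from their statement: a common step-size, and convexity of the Bregman divergence in its second argument. We show that the statement fails without either one. On $\mathbb R^n$, the second condition turns the mirror step into an orthogonal projection, and the theorem follows by expanding one square, with half the stated error term. For identical constraint sets, we also prove their disagreement bound by a telescoping sum, without transition matrices.**

***Index Terms*— Distributed convex optimization, mirror descent, separate convexity, convergence rate**

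## I. Introduction

In distributed optimization, agents minimize a sum of private objectives by alternating local steps with averaging. Subgradient methods of this type were analyzed in [2]–[4]. Versions based on mirror descent [5], in which a Bregman divergence $B$ replaces the squared distance, were studied in [6], [7].

Wang, Zhou and Hong [1] consider the problem

$$\min\ F(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in X=\bigcap_{i=1}^m X_i, \tag{1}$$

where each $f_i:\mathbb R^n\to\mathbb R$ is convex, each $X_i$ is closed and convex, and a minimizer $x^*$ exists. Their main result [1, Theorem 3.2] bounds the average error of $T$ iterations by $O(1/T)$ plus a multiple of the step-size. A companion result [1, Theorem 3.1] bounds the disagreement between agents.

The usual proof of the rate combines the optimality condition of the mirror step with the three-point identity. It then splits an inner product and controls the remainder, by a step-length lemma in [1] or by Young's inequality in [6, Lemma 3]. The usual proof of the disagreement bound unrolls the iteration and invokes geometric convergence of products of stochastic matrices, which needs a substantial argument of its own [8].

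This paper makes the following contributions.

- We prove the rate theorem for a common step-size and a divergence on $\mathbb R^n$ that is convex in its second argument. The sets $X_i$ may differ, and unequal step-sizes give a weighted bound. The proof consists of one limit and one chain of three inequalities. The usual proof is also short, so the saving here is in the tools: the Bregman calculus and the remainder estimate are not needed.
- For identical sets $X_i$, we prove the disagreement theorem, with smaller constants, from the triangle inequality. No mixing estimate is proved or cited.
- We show by examples that the printed theorems are false without these conditions.

The fact behind the first proof is known: a separately convex Bregman divergence on the whole space is quadratic [9] (see [10] for a study of separate convexity). We include its proof. Qiu et al. [11] observe from a table of common kernels that smoothness and separate convexity together essentially confine such analyses to preconditioned methods. After this reduction, our computation is the classical Euclidean one of [3], [4].

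The second proof uses the sum of pairwise distances, whose monotonicity under doubly stochastic averaging is classical [12]. We keep track of how much it decreases. The closest ideas are the variance decrement of [8] and Chazelle's total $s$-energy [13]. Alghunaim [14] also avoids unrolling, but assumes that windows of matrices contract.

Section II lists the assumptions, Section III contains the proofs and examples, and Section IV concludes. The main result, Theorem 3.2, depends only on Lemma 3.1.

## II. Preliminaries and Assumptions

### A. Graph Theory

At time $k$, the agents communicate along a set $\mathcal E(k)$ of directed edges, with nonnegative weights $W(k)=[w_{ij}^k]$. The network assumption is that of [1].

*Assumption 2.1:* There are $c\in(0,1)$ and an integer $\kappa\ge1$ such that, for every $k$:

(a) $w_{ij}^k\ge c$ whenever $i=j$ or $(j,i)\in\mathcal E(k)$.

(b) Every row and every column of $W(k)$ sums to $1$.

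(c) Every pair $(j,i)$ lies in $\mathcal E(k)\cup\dots\cup\mathcal E(k+\kappa-1)$.

### B. Convex Theory

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=\langle x,Ax\rangle$ for a symmetric positive definite matrix $A$. If $v$ is the point of a closed convex set $K$ nearest to $y$ in $\|\cdot\|_A$, then

$$\|v-u\|_A\le\|y-u\|_A\qquad\text{for all }u\in K. \tag{2}$$

This textbook fact holds because $\langle y-v,A(u-v)\rangle\le0$.

*Definition 2.1:* The Bregman divergence of a differentiable function $\phi:\mathbb R^n\to\mathbb R$ is

$$B(x,z)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle .$$

*Assumption 2.2:* (a) $\phi$ is $\sigma_\phi$-strongly convex with $\sigma_\phi>0$, that is, $B(x,z)\ge\frac{\sigma_\phi}{2}\|x-z\|^2$.

(b) $B(x,\cdot)$ is convex for every $x\in\mathbb R^n$.

Assumption 2.2(b) of [1] names the first argument, in which $B$ is always convex. Inequality (20) of [1] uses the second, which is the condition assumed in [6], [7]. Remark 3.2 shows that this correction is necessary.

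*Assumption 2.3:* At any point $x$, and conditionally on the past, the stochastic subgradient $d_i(x)$ has mean in $\partial f_i(x)$ and satisfies $\mathbb E\|d_i(x)\|^2\le G^2$.

This moment condition is weaker than the bound $\|d_i(x)\|\le G$ of [1].

## III. Distributed Algorithm and Main Results

**Algorithm 1** (Distributed Stochastic Mirror Descent [1])

Fix step-sizes $\eta_i>0$ and initial points $x_i^1\in X_i$, deterministic or square-integrable. For $k=1,\dots,T$, agent $i$ draws $d_i^k=d_i(x_i^k)$ and computes

$$v_i^k=\arg\min_{v\in X_i}\big\{\eta_i\langle v,d_i^k\rangle+B(v,x_i^k)\big\},\qquad x_i^{k+1}=\sum_{j=1}^m w_{ij}^kv_j^k. \tag{3}$$

We first identify the mirror step.

*Lemma 3.1:* Under Assumption 2.2, $B(x,z)=\frac12\|x-z\|_A^2$ for a symmetric matrix $A\succeq\sigma_\phi I$. Moreover, $v_i^k$ is the point of $X_i$ nearest to $x_i^k-\eta_iA^{-1}d_i^k$ in $\|\cdot\|_A$.

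*Proof:* For $y\in\mathbb R^n$ and $t>0$, the function

$$z\mapsto\frac{B(ty,z)-\phi(ty)}{t}=-\langle\nabla\phi(z),y\rangle+\frac{\langle\nabla\phi(z),z\rangle-\phi(z)}{t}$$

is convex. So is its limit $-\langle\nabla\phi(\cdot),y\rangle$ as $t\to\infty$. The same holds for $-y$, so $\nabla\phi$ is affine. Thus $\phi$ is quadratic, and its Hessian $A$ satisfies $A\succeq\sigma_\phi I$. The objective in (3) is then $\frac12\|v-x_i^k+\eta_iA^{-1}d_i^k\|_A^2$ plus a constant. ■

For the disagreement analysis, define

$$D(x)=\sum_{i,j}\|x_i-x_j\|,\qquad e_k=\sum_{i,p}w_{ip}^k\|x_i^{k+1}-x_p^k\|,\qquad s_k=\sum_p\|v_p^k-x_p^k\|.$$

The next lemma charges the movement $e_k$ to the decrease of $D$.

*Lemma 3.2:* Under Assumption 2.1(b),

$$e_k\le D(x^k)-D(x^{k+1})+2ms_k .$$

*Proof:* Omit the index $k$ on $w$ and $v$. Since $x_i^{k+1}-x_j^{k+1}=\sum_{p,q}w_{ip}w_{jq}(v_p-v_q)$, we have

$$\begin{aligned}D(x^{k+1})&\le\sum_{i\ne j}\sum_{p,q}w_{ip}w_{jq}\|v_p-v_q\|\\&=D(v)-\sum_{i,p}w_{ip}\sum_qw_{iq}\|v_p-v_q\|\\&\le D(v)-\sum_{i,p}w_{ip}\|v_p-x_i^{k+1}\|.\end{aligned}$$

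The equality adds and subtracts the terms with $i=j$ and uses the column sums. By the triangle inequality, the last sum is at least $e_k-s_k$, and $D(v)\le D(x^k)+2(m-1)s_k$. ■

*Theorem 3.1 (Disagreement):* Let Assumptions 2.1–2.3 hold, and let $X_i=X$ for all $i$. Put $\eta=\max_i\eta_i$, $S=\sum_i\mathbb E\|x_i^1\|$ and $C=4m^2\kappa/c$. Then, for every $j$,

$$\frac1T\sum_{k=1}^T\sum_{i=1}^m\mathbb E\|x_i^k-x_j^k\|\le\frac{CS}{T}+\frac{Cm\eta G}{\sigma_\phi}. \tag{4}$$

*Proof:* All iterates lie in $X$, so Lemma 3.1 and (2) with $u=x_i^k$ give

$$\|v_i^k-x_i^k\|\le\sigma_\phi^{-1/2}\|\eta_iA^{-1}d_i^k\|_A\le\eta_i\|d_i^k\|/\sigma_\phi . \tag{5}$$

Summing Lemma 3.2 therefore yields

$$\sum_{t=1}^T\mathbb Ee_t\le2(m-1)S+2m^2T\eta G/\sigma_\phi. \tag{6}$$

By Assumption 2.1(a), $\|x_i^{t+1}-x_p^t\|\le e_t/c$ whenever $p=i$ or $(p,i)\in\mathcal E(t)$. If $k>\kappa$, such steps lead from $x_j^{k-\kappa}$ to $x_i^k$: stay at $j$, cross the edge $(j,i)$ when it appears, and then stay at $i$. They also lead from $x_j^{k-\kappa}$ to $x_j^k$. If $k\le\kappa$, they lead from $x_i^1$ to $x_i^k$ and from $x_j^1$ to $x_j^k$. Hence

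$$\|x_i^k-x_j^k\|\le\mathbf 1_{\{k\le\kappa\}}\|x_i^1-x_j^1\|+\frac2c\sum_{t=\max(1,k-\kappa)}^{k-1}e_t .$$

Each $e_t$ occurs for at most $\kappa$ values of $k$. Summing over $i$ and $k$ and using (6), we obtain

$$\sum_{k=1}^T\sum_{i=1}^m\mathbb E\|x_i^k-x_j^k\|\le\kappa mS+\frac{2m\kappa}{c}\sum_{t=1}^T\mathbb Ee_t\le CS+\frac{CmT\eta G}{\sigma_\phi}.\qquad\blacksquare$$

*Remark 3.1:* (a) The bound in [1] is $B_1/T+B_2$, where

$$B_1=\Big(\frac{2\alpha\beta}{1-\beta}+1\Big)S,\qquad B_2=\frac{2\alpha\beta m^2\eta G}{\sigma_\phi(1-\beta)},$$

with $\alpha=\rho^{-2}$, $\beta=\rho^{1/\kappa}$ and $\rho=1-c/(4m^2)$. Since $1-\rho=1-\beta^\kappa\ge\kappa\rho(1-\beta)$ and $\alpha\beta\ge1/\rho$, we have $C\le\alpha\beta/(1-\beta)$. Thus (4) implies that bound and reduces $B_2$ by a factor of at least $2m$.

(b) The proof in [1] uses $x_i^k\in X_i$. For distinct sets this can fail, and so can the bound. Take $m=n=2$, $f_i=0$, $G=0$, $\phi=\frac12\|\cdot\|^2$, and weights $3/4$ on the diagonal and $1/4$ off it. Start at $(\cos\theta,\pm\sin\theta)$ with $0<\theta<\pi/2$, and let $X_i$ be the line spanned by $x_i^1$. The iterates at time $k+1$ are $r^{k-1}(\cos\theta,\pm\frac12\sin\theta)$, where $r=1-\frac12\sin^2\theta$. Hence $\sum_{k\ge2}\|x_1^k-x_2^k\|=2/\sin\theta$. This is unbounded as $\theta\to0$, while $B_1$ is fixed and $B_2=0$.

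We now prove the main theorem. Put $V_k=\sum_i\mathbb EB(x^*,x_i^k)$.

*Theorem 3.2 (Convergence rate):* Let Assumptions 2.1(b), 2.2 and 2.3 hold. The sets $X_i$ may differ. Then

$$\sum_{k=1}^T\sum_{i=1}^m\eta_i\,\mathbb E\big[f_i(x_i^k)-f_i(x^*)\big]\le V_1-V_{T+1}+\frac{TG^2}{2\sigma_\phi}\sum_{i=1}^m\eta_i^2. \tag{7}$$

In particular, if $\eta_i=\eta$ for all $i$, then

$$\frac1T\sum_{k=1}^T\sum_{i=1}^m\mathbb E\big[f_i(x_i^k)-f_i(x^*)\big]\le\frac{B_3}{T}+\frac{B_4}{2}, \tag{8}$$

where $B_3=(V_1-V_{T+1})/\eta\le V_1/\eta$ and $B_4=\eta mG^2/\sigma_\phi$.

*Proof:* With $A$ as in Lemma 3.1,

$$\begin{aligned}\sum_iB(x^*,x_i^{k+1})&\le\frac12\sum_i\|v_i^k-x^*\|_A^2\\&\le\frac12\sum_i\|x_i^k-x^*-\eta_iA^{-1}d_i^k\|_A^2\\&\le\sum_i\Big[B(x^*,x_i^k)-\eta_i\langle d_i^k,x_i^k-x^*\rangle+\frac{\eta_i^2\|d_i^k\|^2}{2\sigma_\phi}\Big].\end{aligned} \tag{9}$$

The first line is Jensen's inequality for the doubly stochastic matrix $W(k)$. The second is (2), since $x^*\in X_i$. The third expands the square and uses $A^{-1}\preceq I/\sigma_\phi$.

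By induction, (9) shows that every $V_k$ is finite. The conditional mean of $d_i^k$ is a subgradient at $x_i^k$, so $\mathbb E\langle d_i^k,x_i^k-x^*\rangle\ge\mathbb E[f_i(x_i^k)-f_i(x^*)]$. Taking expectations in (9) and summing over $k$ gives (7). ■

*Remark 3.2:* Inequality (8) is [1, Theorem 3.2] with $B_4$ halved. We read $B_3$ as summed over the agents, as in [1, (22)], and in expectation. Its endpoints, printed there as $x_i^0$ and $x_i^T$, are the first and last iterates $x_i^1$ and $x_i^{T+1}$.

Neither Assumption 2.2(b) nor the common step-size can be dropped. Take $m=2$, $X_1=X_2=[-1,1]$, $w_{ij}^k=\frac12$, $f_1(x)=x$, $f_2(x)=-2x$, exact gradients and $x_i^1=0$. Then $x^*=1$ and $G=2$. Fix $0<\eta<1/8$ and consider two cases, both with $\sigma_\phi=1$:

(a) $\eta_1=\eta_2=\eta$, with $\phi(x)=x^2/2$ for $x\le0$ and $\phi(x)=x^2$ for $x\ge0$.

(b) $\eta_1=\eta$ and $\eta_2=\eta/2$, with $\phi(x)=x^2/2$.

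Both satisfy the printed assumptions of [1]. In both, $v_1^k=-\eta$ and $v_2^k=\eta$, so $x_i^k=0$ for all $k$. The left side of (8) is therefore $1$ for every $T$, whereas $B_3=0$ and $B_4\le8\eta<1$.

*Remark 3.3:* Lemma 3.1 uses that $\phi$ is defined on all of $\mathbb R^n$, as in [1, Definition 2.1]. It does not apply to entropy on the simplex. Both theorems extend to such cases through the standard mirror step estimate [5], [6], [15]. We recall it for completeness and claim no simplification of it.

Let $\phi$ be finite on a convex set $\Omega\supseteq\bigcup_iX_i$ and differentiable at the points of a convex subset $\Omega'$ containing all $x_i^k$ and $v_i^k$. Suppose that Assumption 2.2(a) holds on $\Omega\times\Omega'$. Drop the indices and put $h(u)=\eta\langle d,u-x\rangle+B(u,x)$. Since $h-\phi$ is affine and $v$ minimizes $h$ on $X_i$,

$$h(u)-B(u,v)\ge h(v)\ge-\eta\|d\|\|v-x\|+\frac{\sigma_\phi}2\|v-x\|^2\ge-\frac{\eta^2\|d\|^2}{2\sigma_\phi}\qquad(u\in X_i).$$

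For identical sets, the choice $u=x$ gives $\|v-x\|\le\eta\|d\|/\sigma_\phi$. This replaces (5), so Theorem 3.1 holds without Assumption 2.2(b). If $B(x^*,\cdot)$ is convex on $\Omega'$ and $V_1<\infty$, the choice $u=x^*$ and Jensen's inequality give the bound between the two ends of (9), and Theorem 3.2 follows.

*Remark 3.4:* Assumption 2.3 makes each $f_i$ $G$-Lipschitz. Under the hypotheses of Theorem 3.1 with a common step-size, (4) and (8) therefore bound the global objective at each agent's average $\hat x_j=\frac1T\sum_{k=1}^Tx_j^k\in X$:

$$\mathbb EF(\hat x_j)-F(x^*)\le\frac{B_3+GCS}{T}+\Big(C+\frac12\Big)B_4 .$$

## IV. Conclusions

When the divergence is convex in its second argument on $\mathbb R^n$, the algorithm of [1] is a projected subgradient method in a fixed inner product. Its convergence rate for a common step-size then follows from the single chain (9). For identical constraint sets, its disagreement bound follows by telescoping the sum of pairwise distances. The examples show that the corrections to the printed hypotheses cannot be omitted.
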